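# Level curvatures, resistor networks and fluctuation bounds in the Anderson insulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature $K$ of an energy level under a perturbation that breaks time reversal is studied in the lattice Anderson model. The site energies are independent, with a common bounded density and a finite moment of some positive order. For any dimension $d$, disorder strength and vector potential, $|K|$ is shown to agree with the conductance of a resistor network built from the eigenfunction, with high probability and up to a power of the volume. At energies where fractional moments of the Green function decay exponentially, a twist of the boundary conditions gives $\ln|K|=-L/\xi+O(L^{1/2+\varepsilon})$ for all levels at once. A random magnetic field in $d\ge2$ gives instead $\ln|K|=O(\ln L)$. In the same regime and for $d\ge2$, the small-$K$ tail for the twist is proved to be thinner than that of a log-normal law with variance proportional to $L$.

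---

Edwards and Thouless [1] proposed to tell extended states from localized ones by closing a sample of size $L$ into a ring and following its levels $E_n$ as a phase $\varphi$ is imposed around the ring. In a time-reversal-invariant sample the response is of second order. It is measured by the level curvature

$$K_n=\frac{d^2E_n}{d\varphi^2}\Big|_{\varphi=0}.\tag{1}$$

We omit the customary division by the level spacing, since powers of the volume are below our accuracy.

In a good metal the distribution of $K_n$ is given by random matrix theory [2]. Yurkevich and Kravtsov [3] computed the first correction to its shape (see also Ref. [4]). They found that it distinguishes a *global* perturbation, such as the twist, from a *local* one, such as a random magnetic field.

They interpreted this as the precursor of a much larger difference in the insulator. A twist should act on a state only through its amplitude all around the ring, which would make the curvatures exponentially small and roughly log-normal. A local perturbation should act strongly on every state. The log-normal form has analytical support in one dimension [5] and has been fitted to numerical data for wires and bulk samples [6,7].

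This picture assumes that the curvature reflects the size of the wave function. In more than one dimension the curvature is a sum of many terms of both signs, which might cancel. Moreover, the standard proofs of localization [8,9] bound wave functions only from above. In this paper we prove the assumption and then bound the fluctuations of $\ln|K_n|$ in the insulator.

Let $\Gamma$ be a finite connected graph with $N$ sites and degrees at most $z$. The nonzero entries of the Hamiltonian are

$$H_{uu}=V_u,\qquad H_{uv}(\varphi)=-e^{i\varphi a_{uv}}\quad(u\sim v).\tag{2}$$

The real vector potential $a_{uv}=-a_{vu}$ does not depend on $V$. Throughout, the $V_u$ are independent with a common bounded density $\rho$, and $\langle|V_u|^\alpha\rangle<\infty$ for some $\alpha>0$. We consider levels in a fixed compact interval $I$. At $\varphi=0$ they are almost surely simple. We write $\psi_n$ for the real normalized eigenfunction and $x_n$ for a site where $|\psi_n|$ is largest.

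Second-order perturbation theory can be put in the form (cf. Ref. [10])

$$K_n=2\operatorname*{stat}_f\sum_{\{u,v\}}\psi_n(u)\psi_n(v)\,(a_{uv}+f_u-f_v)^2,\tag{3}$$

where the sum is over bonds and "stat" is the stationary value over real functions $f$. For the ground state the weights are positive, and Eq. (3) is a variational principle of the kind used by Leggett [11]. For excited states the weights change sign. We compare Eq. (3) with

$$\sigma(\psi)=\min_f\sum_{\{u,v\}}|\psi(u)\psi(v)|\,(a_{uv}+f_u-f_v)^2 .\tag{4}$$

This is the power dissipated by electromotive forces $a_{uv}$ in a network with bond conductances $|\psi(u)\psi(v)|$. For a twist it is the conductance of that network around the ring.

We state the results and their consequences first. The first result needs no assumption about localization.

**Theorem 1.** *There are $C,c>0$, depending only on $z$, $\rho$ and $I$, such that the following holds for every $\Gamma$, every $a$ and every $\tau\ge1$. With probability at least $1-CN^6\tau^{-c}$, all levels $E_n\in I$ satisfy*

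$$\tau^{-1}\sigma(\psi_n)\le|K_n|\le\tau\,\sigma(\psi_n).\tag{5}$$

Now let $\Gamma$ be the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, and consider the lattice versions of the two cases of Ref. [3].

- **Case I (twist).** Here $a_{uv}=\pm1$ on the bonds that cross one hyperplane orthogonal to $e_1$, according to their orientation, and $a_{uv}=0$ elsewhere.
- **Case II (random field, $d\ge2$).** Here the $a_{uv}$ on different bonds are independent, with a common bounded density on $[-1,1]$.

Put $b(\psi)=\max_\omega\min_{\{u,v\}\in\omega}|\psi(u)\psi(v)|$, where $\omega$ runs over the simple cycles with nonzero winding in the direction $e_1$.

**Corollary.** *For every $p$ there is $C_p$ such that for large $L$, with probability at least $1-L^{-p}$, all levels $E_n\in I$ satisfy*

$$L^{-C_p}\,b(\psi_n)\le|K_n|\le L^{C_p}\,b(\psi_n)\quad\text{(case I)},$$

$$L^{-C_p}\le|K_n|\le L^{C_p}\quad\text{(case II)}.$$

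So the twist measures the weakest link on the best route around the ring. A random field never produces exponentially small curvatures, however strongly the states are localized.

To go further we specialize to the insulator. Let $|x|$ be the maximum norm and $\Lambda_r(u)$ the cube of radius $r$ about $u$. Let $G_\Lambda=(H_\Lambda-E)^{-1}$ be the Green function of the restriction of $H(0)$ to $\Lambda$. We say that $I$ is *localized* if, for some $s\in(0,1)$ and $\mu,C>0$,

$$\big\langle|G_{\Lambda_r(0)}(0,y)|^s\big\rangle\le Ce^{-\mu r}\qquad\text{for all }E\in I,\ r\ge1,\ |y|=r.\tag{6}$$

This is the usual fractional-moment condition. It holds, for instance, at all energies when the disorder is strong [8,9].

**Theorem 2.** *Let $d\ge1$ and let $I$ be localized. For each $E\in I$ there is a deterministic norm $\|\cdot\|_E$ on $\mathbb R^d$ with the following property. Put $\xi(E)=1/\|e_1\|_E$. For all $\varepsilon,p>0$ and large $L$, with probability at least $1-L^{-p}$, all levels $E_n\in I$ satisfy*

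$$\max_{y\in\mathbb T}\Big|\ln|\psi_n(y)|+\|y-x_n\|_{E_n}\Big|\le L^{1/2+\varepsilon},\tag{7}$$

*where the norm on $\mathbb T$ is the minimum over representatives. In case I they also satisfy*

$$\Big|\ln|K_n|+L/\xi(E_n)\Big|\le L^{1/2+\varepsilon}.\tag{8}$$

The point of Theorem 2 is the error term. Up to a factor $L^\varepsilon$, the spread of $\ln|K|$ at a given energy never exceeds the width $\sqrt L$ of the one-dimensional log-normal law. In particular the decay rate does not vary from state to state by an amount independent of $L$, as it does in the heuristic derivation of the log-normal law in Ref. [7].

**Theorem 3.** *Let $d\ge2$, let $I$ be localized, and let $\theta>2d/(3d-1)$. There is $c>0$ such that in case I, for large $L$ and all $t\ge L^\theta$,*

$$\mathsf P\Big(\ln|K_n|<-L/\xi(E_n)-t\ \text{ for some }E_n\in I\Big)\le\exp\Big(-\frac{c\,t}{\ln L}\Big).\tag{9}$$

The threshold for $\theta$ is $4/5$ in two dimensions and $3/4$ in three. A centred Gaussian variable with variance proportional to $L$ falls below $-t$ with probability $\exp[-O(t^2/L)]$. For $L^\theta\le t\ll L/\ln L$ this is far larger than the bound (9). Thus the small-curvature tail of a bulk insulator does not have that log-normal form.

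Theorems 2 and 3 adapt ideas from first-passage percolation: the concentration bounds of Kesten [12] and Talagrand [13], Alexander's approximation of subadditive functions [14], and Kesten's use of disjoint routes for the tail [15]. Lyapunov norms and fluctuation bounds are known for Green functions below the spectrum [16], where all paths contribute with the same sign. Inside the spectrum we replace positivity by an anticoncentration estimate in the site energies. An iteration over scales then removes the loss that this causes.

We turn to the proofs. Constants $C,c>0$ may change from line to line. They never depend on the volume or on $E\in I$. We write $\partial_u=\partial/\partial V_u$ and $\partial_A=\prod_{u\in A}\partial_u$. Dots denote derivatives in $\varphi$ at $\varphi=0$.

*The first step* is to bound the Green function $G=(H-E)^{-1}$ on $\Gamma$ from both sides at a fixed energy.

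**Lemma 1.** *(a) If $F$ is a ratio of real polynomials in $V$ of degree at most $k$ in $V_u$, then $\mathsf P(|\partial_uF|>t|F|)\le Ck^2/t$.*

*(b) If $F$ is a real polynomial of degree at most one in each variable and $\partial_AF\not\equiv0$, then $\langle|\partial_AF/F|^{1/2}\rangle\le C^{|A|}$.*

*Proof.* (a) Fix the other variables. Unless $F$ vanishes identically in $V_u$, we have $|\partial_uF/F|\le\sum_\zeta|V_u-\zeta|^{-1}$, summed over at most $2k$ zeros and poles. Now use the boundedness of $\rho$.

(b) Since $\sup_\zeta\langle|V_u-\zeta|^{-1/2}\rangle<\infty$, the average of $|F|^{-1/2}$ over $V_u$ is at most $C|\partial_uF|^{-1/2}$. Repeat this for each $u\in A$, noting that $\partial_AF$ does not depend on these variables. ∎

**Lemma 2.** *There is $s>0$ such that for all sites $x,y,w$,*

$$\mathsf P(|G_{xy}|>t)\le C/t,\qquad \mathsf P(|G_{xy}G_{yw}|>t|G_{xw}|)\le C/t,\tag{10}$$

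$$\langle|G_{xy}|^{-s}\rangle\le C^{1+\operatorname{dist}(x,y)}.\tag{11}$$

*Proof.* Let $D=\det(H-E)$. Then $D_A=\partial_AD$ is the same determinant with the sites of $A$ removed. Equation (10) follows from Lemma 1(a) and the identities

$$G_{xx}=\partial_xD/D,\qquad G_{xy}^2=-\partial_yG_{xx},\qquad G_{xy}G_{yw}=-\partial_yG_{xw}.$$

For Eq. (11), take a shortest path $\pi$ from $x$ to $y$. Let $B$ be the set of its outer neighbours, $S=\pi\cup B$, and $U$ the set of outer neighbours of $S$. These sets have at most $C(1+\operatorname{dist}(x,y))$ elements.

The cofactor $F=G_{xy}D$ has degree at most one in each variable, and $\partial_BF$ is the corresponding cofactor for $\Gamma\setminus B$. In that graph $\pi$ is an isolated chain, so $\partial_BF=\pm D_S$. Lemma 1(b) gives $\langle|D_S/F|^{1/2}\rangle\le C^{|B|}$.

Let $g$ be the restriction of $G_{\Gamma\setminus S}$ to $U$, and $T$ the block of $H$ coupling $S$ to $U$. By the Schur formula,

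$$\frac D{D_S}=\det\begin{pmatrix}H_S-E&T\\ gT^{\mathsf T}&1\end{pmatrix}.$$

Diagonalize the real symmetric matrix $g$ and apply Hadamard's inequality to the rows. This gives

$$|D/D_S|\le C^{|U|}\,|\det(1+ig)|\prod_{u\in S}(C+|V_u|).$$

By Jacobi's identity, $\det(1+ig)=\sum_{A\subset U}i^{|A|}D_{S\cup A}/D_S$. Lemma 1(b) bounds its moment of order $1/2$ by $C^{|U|}$. Since $|G_{xy}|^{-1}=|D/D_S|\,|D_S/F|$, Hölder's inequality proves Eq. (11) with $s=\frac13\min(\alpha,\frac12)$. ∎

*The second step* is to pass from a fixed energy to the levels. Fix a site $x$. Let $H^x$ be $H(\varphi)$ with $x$ removed, and $h$ the column of couplings to $x$. Then $1/G_{xx}=V_x-E-\Sigma$, where $\Sigma=h^*(H^x-E)^{-1}h$ is even in $\varphi$. At $\varphi=0$ define

$$\phi_x=\frac{G_{\cdot\,x}}{G_{xx}}=\big(1,\,-(H^x-E)^{-1}h\big),\qquad k_x=-\frac{\ddot G_{xx}}{G_{xx}^2}=-\ddot\Sigma .\tag{12}$$

The right-hand expressions do not involve $V_x$, and they make sense whenever $E\notin\operatorname{spec}H^x$.

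A level $E_n\notin\operatorname{spec}H^x$ is simple and solves $V_x-E-\Sigma=0$. Differentiate this equation twice in $\varphi$ and use $1+\partial_E\Sigma=\sum_y\phi_x(y)^2$. At $E=E_n$ we obtain

$$\psi_n=\psi_n(x)\,\phi_x,\qquad K_n=\psi_n(x)^2\,k_x .\tag{13}$$

**Lemma 3.** *Suppose that a Borel property of $(x,E,\phi_x,k_x)$ fails with probability at most $\delta$ for each $x$ and each $E\in I$. Then, with probability at least $1-CN^2\delta$, it holds at $x=x_n$, $E=E_n$ for all levels $E_n\in I$.*

*Proof.* We use spectral averaging [17]: for every Borel set $J$ and fixed values of the other site energies,

$$\int dV_x\sum_{n:\,E_n\in J}\psi_n(x)^2=|J|.$$

Taking $J=\operatorname{spec}H^x$ shows that almost surely Eq. (13) applies at $x=x_n$ for every $n$. Now let $J$ be the set of energies in $I$ at which the property fails. This set does not depend on $V_x$. Since $\psi_n(x_n)^2\ge1/N$, the expected number of bad levels with $x_n=x$ is at most $N\|\rho\|_\infty|I|\delta$. Sum over $x$. ∎

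*The third step* is the proof of Theorem 1. The idea of the lower bound is that a small curvature has small derivatives in the site energies, and these derivatives determine the vector potential up to a gauge.

Fix $E$, $x$ and $t\ge2$. The formula

$$\ddot G=2G\dot HG\dot HG-G\ddot HG\tag{14}$$

shows that $D^3\ddot G_{yy}$ is a polynomial of degree at most three in each variable. By Lemmas 1 and 2, outside an event of probability $CN^3t^{-c}$, all sites $y,v,w$ satisfy

$$\begin{gathered}|V_v|\le t,\qquad 0<|G_{vw}|\le t,\qquad |G_{yv}G_{vw}|\le t|G_{yw}|,\\ |G_{vw}|\ge1/t\quad\text{if }\operatorname{dist}(v,w)\le4,\\ |\partial_v\ddot G_{yy}|\le t|\ddot G_{yy}|,\qquad|\partial_w\partial_v\ddot G_{yy}|\le t^2|\ddot G_{yy}|.\end{gathered}\tag{15}$$

Assume Eq. (15), and write $X\lesssim Y$ for $|X|\le t^C|Y|$. Put $g_v=G_{vx}$. Then $g_v\lesssim g_w$ whenever $\operatorname{dist}(v,w)\le4$.

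For the upper bound, Eq. (14) and $\|G\|\le Nt$ give

$$|\ddot G_{xx}|\le2Nt\,\|\dot Hg\|^2+|(g,\ddot Hg)|\lesssim N\sum_{\{u,v\}}|g_ug_v|\,a_{uv}^2 .$$

The left side is unchanged by the gauge transformation $a_{uv}\to a_{uv}+f_u-f_v$. Hence $\ddot G_{xx}\lesssim N\sigma(g)$.

For the lower bound, note that $G(-\varphi)$ is the complex conjugate of $G(\varphi)$. So $|G_{vw}(\varphi)|$ is even, and the phase derivative $\eta_{vw}=\dot G_{vw}/(iG_{vw})$ is real and antisymmetric. We take as trial function

$$f_v=\eta_{xv}.$$

For an even function $X(\varphi)$ with $X(0)\ne0$, put $Q(X)=\ddot X/X(0)$. Then $Q(XY)=Q(X)+Q(Y)$.

Fix a site $u$ and set $\delta^2=|\ddot G_{xx}|/g_u^2$. Let $v,w$ lie within distance two of $u$. For all $\varphi$ near zero,

$$\begin{gathered}\partial_vG_{xx}=-|G_{xv}|^2,\qquad \partial_v^2G_{xx}=2|G_{xv}|^2G_{vv},\\ \partial_w\partial_vG_{xx}=2\operatorname{Re}(G_{xv}G_{vw}G_{wx}).\end{gathered}\tag{16}$$

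At $\varphi=0$ each of these three functions has modulus at least $t^{-C}g_u^2$. By the last line of Eq. (15), each therefore has $Q\lesssim\delta^2$.

Comparing the first two functions gives $Q(G_{vv})\lesssim\delta^2$, and so $\ddot G_{vv}\lesssim\delta^2$. Applying Eq. (15) with $y=v$, we get

$$Q(|G_{vw}|^2)=-\partial_w\ddot G_{vv}/G_{vw}^2\lesssim\delta^2 .$$

The third function in Eq. (16) is, up to a constant, a product of three moduli and the cosine of the total phase. Its $Q$ equals

$$\tfrac12\big[Q(|G_{xv}|^2)+Q(|G_{vw}|^2)+Q(|G_{wx}|^2)\big]-(\eta_{xv}+\eta_{vw}+\eta_{wx})^2 .$$

This expression and the three terms in brackets are all $\lesssim\delta^2$. Therefore

$$\eta_{vw}+f_v-f_w\lesssim\delta .\tag{17}$$

Next differentiate $(H-E)G=1$ once in $\varphi$. With $a_{uu}=0$, the $(u,w)$ entry reads

$$\sum_v(H-E)_{uv}\,(a_{uv}+\eta_{vw})\,G_{vw}=0 .$$

Substitute Eq. (17) and subtract $(f_w-f_u)\sum_v(H-E)_{uv}G_{vw}$, which is zero. The term $v=u$ drops out, leaving

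$$\sum_{v\sim u}(a_{uv}+f_u-f_v)\,G_{vw}\lesssim\delta\qquad\text{for }\operatorname{dist}(u,w)\le2 .$$

For a neighbour $v'$ of $u$, multiply by $(H-E)_{wv'}$ and sum over $w$. Only sites within distance two of $u$ contribute, and the result is $a_{uv'}+f_u-f_{v'}\lesssim\delta$. Thus every bond satisfies

$$|g_ug_v|\,(a_{uv}+f_u-f_v)^2\lesssim\ddot G_{xx}.$$

The function $f$ does not depend on $u$, so summation over bonds gives $\sigma(g)\lesssim N\ddot G_{xx}$.

After division by $G_{xx}^2$, the two bounds say that $|k_x|$ and $\sigma(\phi_x)$ agree within a factor $\tau=Nt^C$. Lemma 3 and Eq. (13) now give Eq. (5) outside an event of probability $CN^5t^{-c}\le CN^6\tau^{-c'}$. For $\tau<2^CN$ the theorem is trivial once its constant is large enough. This proves Theorem 1. ∎

To deduce the Corollary, let $\omega$ be a simple cycle around which $a$ has circulation $\Phi$. The Cauchy–Schwarz inequality gives

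$$\sigma(\psi)\ge\frac{\Phi^2}{|\omega|}\min_{\{u,v\}\in\omega}|\psi(u)\psi(v)|.\tag{18}$$

In case I this yields $\sigma\ge b/N$. Conversely, the bonds of weight greater than $b$ contain no cycle with nonzero circulation. So $a$ can be gauged away on them by a function with $|f|\le N$, and $\sigma\le CN^3b$.

In case II, the choice $f=0$ gives $\sigma(\psi_n)\le d$. The circulation around a plaquette has a bounded density. Together with Lemmas 2 and 3, this shows that with probability $1-O(L^{-p-1})$ all plaquettes have $|\Phi|\ge L^{-C_p}$, and $|\psi_n|\ge L^{-C_p}$ on a plaquette containing $x_n$ for every $E_n\in I$. Equation (18) gives the lower bound on $\sigma(\psi_n)$. In both cases Theorem 1, with $\tau$ a large power of $L$, completes the proof. ∎

*The fourth step* is to show that $\ell_\Gamma(u,v)=-\ln|G_\Gamma(u,v)|$ behaves like a random metric with local dependence. From now on $I$ is localized and $\Gamma$ is a cube or a torus.

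Write $X\preceq Y$ if $\mathsf P(X>Y+t)\le Ce^{-ct}$ for all $t\ge0$. Lemma 2 gives

$$0\preceq\ell_\Gamma(u,v)\preceq C|u-v|,\qquad \ell_\Gamma(u,w)\preceq\ell_\Gamma(u,v)+\ell_\Gamma(v,w).\tag{19}$$

Call an event *overwhelming at scale $M$* if it fails with probability $O(M^{-p})$ for every $p$, and put $\lambda=\ln^2M$. Any $M^C$ relations $X\preceq Y$ with uniform constants hold together, in the form $X\le Y+\lambda$, on an overwhelming event.

The metric has approximate geodesics. If $\Gamma$ has at most $M^C$ sites, then on an overwhelming event, for all $u,w$ and $1\le r<|u-w|$,

$$\ell_\Gamma(u,w)\ge\min_{|v-u|=r}\big[\ell_\Gamma(u,v)+\ell_\Gamma(v,w)\big]-C\lambda .\tag{20}$$

Indeed, let $\Pi$ be the projection onto $\{v:|v-u|\le r\}$. The $(u,w)$ entry of $G[H,\Pi]G=[\Pi,G]$ gives

$$|G_{uw}|\le\sum_{(v,v')}\big(|G_{uv}G_{v'w}|+|G_{uv'}G_{vw}|\big),$$

summed over the bonds leaving this set. By Eq. (19), replacing $v'$ with $v$ costs at most a factor $e^{C\lambda}$.

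For locality we use the resolvent identity for a cube $\Lambda=\Lambda_R(u)\subset\Gamma$, with $R\le L/4$ if $\Gamma$ is the torus:

$$G_\Gamma(u,v)-G_\Lambda(u,v)=\sum_{(w,w')}G_\Lambda(u,w)\,G_\Gamma(w',v).\tag{21}$$

The sum is over the bonds leaving $\Lambda$, and $G_\Lambda(u,v)=0$ if $v\notin\Lambda$.

By Jensen's inequality we may use the same small $s$ in Eqs. (6) and (11). For $v\in\Lambda$, divide Eq. (21) by either $G_\Gamma(u,v)$ or $G_\Lambda(u,v)$. By Hölder's inequality and Eqs. (6), (10) and (11), the moment of order $s/3$ of the quotient is at most $CR^{d-1}e^{-cR+C|u-v|}$. This is bounded if $R=A\max(|u-v|,1)$ with a large fixed integer $A$.

With this $R$, define $\ell(u,v)=\ell_{\Lambda_R(u)}(u,v)$. It depends only on the site energies in $\Lambda_R(u)$. For every $\Gamma$ containing that cube as above,

$$|\ell_\Gamma(u,v)-\ell(u,v)|\preceq0,\qquad c|u-v|\preceq\ell(u,v).\tag{22}$$

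The first relation was just proved. The second follows from Eqs. (6), (10) and (21), applied to the inner cube of radius $|u-v|-1$. By comparison with one large cube, Eq. (19) holds for $\ell$ on $\mathbb Z^d$, and so does Eq. (20) for sites within distance $M^2$ of the origin.

We now approximate $\ell$ by a minimum over chains. Let $|x|\le M$ and $M^{1/3}\le r\le M$. Call $0=u_0,u_1,\dots,u_k=x$ an *$r$-chain* if its steps have length at most $r$ and

$$|u_i-u_j|\ge c_0\,r\,|i-j|\qquad\text{for all }i,j<k,$$

where $c_0$ is a small constant. Such a chain has $k\le CM/r$. We claim that on an overwhelming event

$$\Big|\ell(0,x)-\min_{r\text{-chains}}\sum_i\ell(u_i,u_{i+1})\Big|\le C\lambda M/r .\tag{23}$$

One direction is the triangle inequality. For the other, start from $u_0=0$. As long as $|u_i-x|>r$, choose $u_{i+1}$ by Eq. (20) with $w=x$. Then take a last step to $x$.

By Eq. (22), each step but the last lowers $\ell(\cdot,x)$ by at least $cr$. So the construction stops after at most $CM/r$ steps, and the errors add up to at most $C\lambda M/r$. Finally, for $i<j<k$,

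$$cr(j-i)\le\ell(u_i,x)-\ell(u_j,x)\le C|u_i-u_j|+C\lambda .$$

Hence the sequence is an $r$-chain, and Eq. (23) follows.

*The fifth step* is concentration around the mean $m(x)=\langle\ell(0,x)\rangle$.

**Lemma 4.** *For every $\beta>1/2$, the event that $|\ell(0,x)-m(x)|\le M^\beta$ for all $|x|\le M$ is overwhelming at scale $M$.*

*Proof.* We use the following form of Talagrand's convex distance inequality [13]. Let $T$ be a function of independent variables $W_B$. Suppose that for each $W$ there are weights $c_B(W)\ge0$ with $\sum_Bc_B(W)^2\le v$ such that, for all $W'$,

$$T(W')\le T(W)+\sum_{B:\,W'_B\ne W_B}c_B(W).$$

Then $\mathsf P(|T-\operatorname{median}T|\ge y)\le4e^{-y^2/4v}$.

Suppose that the lemma is known for all $\beta>\chi$, where $1/2<\chi\le1$. By Eq. (19) this is so for $\chi=1$. Put $r=\lceil M^{1/(1+2\chi)}\rceil$ and $\kappa=r^{\chi+\varepsilon}$.

For $|u-v|\le r$, truncate $\ell(u,v)$ to the interval of radius $\kappa$ about $m(v-u)$. Let $T$ be the minimum in Eq. (23) computed with the truncated weights. By hypothesis and translation invariance, the truncation changes none of the relevant weights on an overwhelming event.

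Tile $\mathbb Z^d$ by blocks $B$ of side $r$, and let $W_B$ be the site energies in $B$. Take a chain that is optimal for $W$. Let $c_B$ be $2\kappa$ times the number of indices $i<k$ for which $\Lambda_{Ar}(u_i)$ meets $B$. Evaluating the same chain in $W'$ gives the required inequality.

Each of these cubes meets a bounded number of blocks. By the separation condition, each block meets a bounded number of the cubes. Hence we may take $v=C\kappa^2M/r$. On an overwhelming event, therefore,

$$|\ell(0,x)-\operatorname{median}T|\le C\lambda\Big(\frac Mr+\kappa\sqrt{\frac Mr}\Big)\le M^{\chi'+\varepsilon},\qquad\chi'=\frac{2\chi}{1+2\chi}.$$

Since $\langle\ell(0,x)^2\rangle\le CM^2$, the median may be replaced by $m(x)$ at the cost of a constant factor. So the lemma holds for all $\beta>\chi'$. Iteration gives the exponents $1,\frac23,\frac47,\frac8{15},\dots$, which tend to $\frac12$. ∎

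*The sixth step* is to compare $m$ with a norm, following the convex hull idea of Ref. [14]. By Eq. (19), $\bar m=m+C$ is subadditive. Hence

$$\|x\|=\lim_{k\to\infty}\bar m(kx)/k\le\bar m(x)$$

exists. By Eqs. (19) and (22) it extends to a norm $\|\cdot\|=\|\cdot\|_E$ on $\mathbb R^d$ with $c|x|\le\|x\|\le C|x|$. It is Borel in $E$ and invariant under the symmetries of the lattice. We claim that for $1/2<\beta<1$,

$$0\le\bar m(x)-\|x\|\le C(1+|x|)^\beta .\tag{24}$$

Define

$$q_r(x)=\min\Big\{\sum_{0<|y|\le r}\alpha_y\,\bar m(y):\ \alpha_y\ge0,\ \sum_y\alpha_y\,y=x\Big\}.$$

This function is positively homogeneous and subadditive. It lies between $\|x\|$ and $C|x|$, and on $\mathbb Z^d$ it decreases to $\|x\|$ as $r\to\infty$.

For $r<|x|\le2r$, Eq. (23) and Lemma 4 with $M=2r$ give $\bar m(x)\ge q_r(x)-Cr^\beta$, because the chain has a bounded number of steps. For $0<|x|\le r$ we have $\bar m(x)\ge q_r(x)$ by definition. It follows that $q_{2r}\ge(1-Cr^{\beta-1})q_r$ for large $r$. Repeated doubling gives

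$$q_r(x)\le\|x\|+C|x|\,r^{\beta-1}.$$

For large $|x|$ take $r=\lfloor|x|/2d\rfloor$. The linear program defining $q_r(x)$ has a minimizer with at most $d$ nonzero coefficients. Write $x=\sum_y\lfloor\alpha_y\rfloor y+x'$. Then $x'\in\mathbb Z^d$ and $|x'|\le|x|/2$. Also $\|x'\|\le\sum_y(\alpha_y-\lfloor\alpha_y\rfloor)\,\bar m(y)$. Subadditivity now gives

$$\bar m(x)\le q_r(x)-\|x'\|+\bar m(x').$$

So the excess $\bar m-\|\cdot\|$ at $x$ is at most the excess at $x'$ plus $C|x|^\beta$. Iteration proves Eq. (24).

We can now prove Theorem 2. On the torus put $r=\lfloor L/4A\rfloor$. By Eqs. (22) and (24) and Lemma 4, on an event that is overwhelming at scale $L$,

$$\big|\ell_{\mathbb T}(x,y)-\|y-x\|\big|\le CL^\beta\tag{25}$$

for all pairs with $|x-y|\le r$.

The estimate extends to all pairs. For the upper bound, cut a shortest straight segment into a bounded number of pieces and use Eq. (19). For the lower bound, iterate Eq. (20) as in the proof of Eq. (23). This takes a bounded number of steps, whose norms add up to at least $\|y-x\|$.

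Since $\ln|\phi_x(y)|=\ell_{\mathbb T}(x,x)-\ell_{\mathbb T}(x,y)$ and $N^{-1}\le\psi_n(x_n)^2\le1$, Lemma 3 turns Eq. (25) into Eq. (7).

For Eq. (8), apply Eq. (18) to the straight loop through $x_n$ in the direction $e_1$. On this loop $\|y-x_n\|\le L/2\xi$, so $\ln\sigma(\psi_n)\ge-L/\xi-CL^\beta$.

For the opposite bound, use a gauge transformation to move the twisted bonds to the hyperplane farthest from $x_n$. Reflection symmetry and convexity give $\|y\|\ge|y_1|/\xi$. So both ends of every twisted bond satisfy $\|y-x_n\|\ge(L/2-1)/\xi$, and $\ln\sigma(\psi_n)\le-L/\xi+CL^\beta$.

Theorem 1 with $\tau=e^{\sqrt L}$ completes the proof, on choosing $\beta<1/2+\varepsilon$. ∎

*The last step* is the proof of Theorem 3. It uses the fact that for $d\ge2$ a state has many independent routes around the ring.

Fix $E$, $x$ and $t\ge L^\theta$. We show that, outside an event of probability $L^Ce^{-ct/\ln L}$, there is a straight loop $\omega$ in the direction $e_1$ with

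$$\ell_{\mathbb T}(x,y)\le L/2\xi+Ct\qquad\text{for all }y\in\omega.\tag{26}$$

For $t>L/4$ this follows from Eq. (19), so let $t\le L/4$. Put $h=\lfloor t^{1-1/d}\rfloor$. Since $1/\theta<1+\frac12(1-1/d)$, we can choose $\beta>1/2$ so that $Lh^{\beta-1}=o(t)$, uniformly in $t$. In particular $L/h\le t$.

Consider the loops through the points $y_0=x+\zeta$, where $\zeta\perp e_1$, $|\zeta|\le t$, and the coordinates of $\zeta$ are multiples of $3Ah$. There are at least $c(t/h)^{d-1}$ such loops. On each one mark the points $y_j=y_0+jhe_1$ with $|j|\le L/2h$. For consecutive marked points set

$$X_j=\max\{\ell(y_j,y_{j+1})-h/\xi,\ 0\}.$$

Lemma 4 and Eqs. (19) and (24) give $\langle X_j^2\rangle\le Ch^{2\beta}$ and $\langle e^{2X_j/h}\rangle\le C$. Using $e^u\le1+ue^u$ and the Cauchy–Schwarz inequality, we get

$$\langle e^{X_j/h}\rangle\le1+Ch^{\beta-1}.$$

The $X_j$ on one loop split into a bounded number of classes, each consisting of independent variables. The inequalities of Hölder and Markov yield

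$$\mathsf P\Big(\sum_jX_j>t\Big)\le\exp\Big(\frac{-ct+CLh^{\beta-1}}h\Big)\le e^{-c't/h}.$$

Different loops involve disjoint sets of site energies. The probability that all of them have $\sum_jX_j>t$ is therefore at most $\exp[-c(t/h)^d]\le e^{-ct}$.

It remains to join the segments of a good loop without losing this probability. Take a segment $J_0$ of any of the loops, running between $y_0$ and another marked point. Bisect it repeatedly at marked points, as evenly as possible, until all pieces have length $h$.

For a segment $J$ with left end $u$ and right end $v$, let $\ell(J)=\ell(u,v)$ if $|J|\le L/4A$, and $\ell(J)=\ell_{\mathbb T}(u,v)$ otherwise. If $J$ is split into $J'$ and $J''$, put

$$Y_J=\ell(J)-\ell(J')-\ell(J'').$$

Equations (19) and (22) give $Y_J\preceq0$. Moreover, $Y_J$ depends only on the site energies within distance $C|J|$ of $J$.

The segments of one generation have disjoint interiors and comparable lengths. Their $Y_J$ thus split into a bounded number of independent classes. If there are $k$ of them, then $\langle\exp(c\sum Y_J)\rangle\le C^k$. There are at most $C\ln L$ generations and at most $L/h$ splittings in all. Hölder's inequality across generations gives

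$$\mathsf P\Big(\sum_JY_J>CL/h+t\Big)\le e^{-ct/\ln L}.$$

The sum telescopes to $\ell(J_0)-\sum\ell(y_j,y_{j+1})$, where the last sum is over the pieces of $J_0$. Take a union bound over all loops and all $J_0$, and use Eq. (22). On a loop with $\sum_jX_j\le t$ we obtain

$$\ell_{\mathbb T}(y_0,y_j)\le L/2\xi+Ct\qquad\text{for all }j.$$

Every site of the loop is within distance $h$ of a marked point, and $|x-y_0|\le t$. So Eq. (19) gives Eq. (26).

By Eq. (10) we may also assume $|G_{xx}|\le e^t$. Equations (18) and (26) then give $\ln\sigma(\phi_x)\ge-L/\xi-Ct$. Lemma 3 and Theorem 1 with $\tau=e^t$ show that

$$\ln|K_n|\ge-L/\xi(E_n)-Ct\qquad\text{for all }E_n\in I,$$

outside an event of probability $L^Ce^{-ct/\ln L}$. Apply this with $t/C$ in place of $t$ and a slightly smaller $\theta$, and absorb the power of $L$. This proves Theorem 3. ∎

We close with the limits of these results. Theorem 1 loses a power of the volume, so it cannot resolve the corrections in the inverse conductance found in Ref. [3], or the distribution at the mobility edge. Theorem 3 concerns the tail and does not determine the shape of the distribution near its centre. For $d\ge2$ the true width of $\ln|K|$ is presumably smaller than $\sqrt L$: numerical work on the conductance suggests $L^{1/3}$ in two dimensions [18]. We have not proved this, and a power improvement on $\sqrt L$ is open even for lattice first-passage percolation [19].

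To summarize, with high probability the modulus of an Anderson eigenfunction determines the size of its level curvature up to a power of the volume, at any disorder strength. Under the localization condition (6), this establishes the difference between global and local perturbations anticipated in Ref. [3]. For a twist, $\ln|K|$ lies within $L^{1/2+\varepsilon}$ of $-L/\xi$ in every dimension. For $d\ge2$ its lower tail is thinner than a Gaussian tail of variance proportional to $L$.

**References**

[1] J. T. Edwards and D. J. Thouless, J. Phys. C **5**, 807 (1972).

[2] J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993); F. von Oppen, Phys. Rev. E **51**, 2647 (1995); Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. E **51**, R2719 (1995).

[3] I. V. Yurkevich and V. E. Kravtsov, Phys. Rev. Lett. **78**, 701 (1997); cond-mat/9609106.

[4] C. Basu, C. M. Canali, V. E. Kravtsov and I. V. Yurkevich, Phys. Rev. B **57**, 14174 (1998); cond-mat/9712147.

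[5] M. Titov, D. Braun and Y. V. Fyodorov, J. Phys. A **30**, L339 (1997); cond-mat/9611235.

[6] K. Życzkowski, L. Molinari and F. M. Izrailev, J. Phys. I France **4**, 1469 (1994); D. Braun, E. Hofstetter, A. MacKinnon and G. Montambaux, Phys. Rev. B **55**, 7557 (1997).

[7] C. M. Canali, C. Basu, W. Stephan and V. E. Kravtsov, Phys. Rev. B **54**, 1431 (1996); cond-mat/9602018.

[8] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983); M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[9] M. Aizenman, J. H. Schenker, R. M. Friedrich and D. Hundertmark, Commun. Math. Phys. **224**, 219 (2001); math-ph/9910022.

[10] Y. Colin de Verdière, Anal. PDE **6**, 1235 (2013); G. Berkolaiko, Anal. PDE **6**, 1213 (2013).

[11] A. J. Leggett, Phys. Rev. Lett. **25**, 1543 (1970).

[12] H. Kesten, Ann. Appl. Probab. **3**, 296 (1993).

[13] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995), Theorem 4.1.1.

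[14] K. S. Alexander, Ann. Probab. **25**, 30 (1997).

[15] H. Kesten, *Aspects of first passage percolation*, Lecture Notes in Math. **1180**, 125 (1986).

[16] A.-S. Sznitman, Ann. Probab. **24**, 1507 (1996); M. P. W. Zerner, Ann. Appl. Probab. **8**, 246 (1998).

[17] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[18] A. M. Somoza, M. Ortuño and J. Prior, Phys. Rev. Lett. **99**, 116602 (2007).

[19] S. Armstrong and A. Bou-Rabee, *Fluctuation bounds for rotationally invariant first-passage percolation*, arXiv:2610.42124.
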